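# The Price of Correcting One Action at a Time: Tight Regret Bounds for NeuRD-CIX in Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural replicator dynamics with capped implicit exploration (NeuRD-CIX) importance-corrects for the action sampled at a state, but not for the earlier actions that led there. We determine what this omission costs. With one constant step size shared by all states, tabular NeuRD-CIX suffers linear regret in a problem with two decisions. With step sizes that grow geometrically with depth, its regret is $\tilde O(T^{H/(H+1)})$ in every perfect-recall problem with $H$ decisions. This bound holds with high probability, against an adaptive adversary, on every interval of rounds. No choice of constant parameters improves the exponent. For regret on intervals, neither does any other *backward* agent, meaning one that updates each state only from what happened after visiting it. This class includes tabular REINFORCE, Q-learning and UCT. Even the ordinary regret of such an agent is $\Omega(T^{1-1/H})$.

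## 1 Introduction

Morrill, Saleh, Bowling and Greenwald (2022) introduced capped implicit exploration (CIX) and proved a high-probability regret bound for it. Their theorem concerns an agent that samples a whole pure policy and corrects for the probability of that policy. Their algorithm, NeuRD-CIX, corrects for one action at a time, so each state weights its experience by how often the agent currently visits it. They state, without proof, that the bandit guarantee yields one for NeuRD-CIX in sequential problems. Does it, and at what rate?

We show that the answer depends on the *ratios* of the step sizes at consecutive depths. If a state learns as fast as its child, an adversary can lead the two around a loop that adds regret on every lap. If each state learns much more slowly than its children, the bias of the CIX estimate pays for such loops, and the optimal tuning gives the exponent $H/(H+1)$. To our knowledge, this is the first sublinear adversarial regret bound for sequential on-policy updates with no correction for reach probabilities. Algorithms that use reach probabilities achieve $\sqrt T$ regret. We prove that for $H\ge3$ this rate is impossible for every agent in which information flows only backward.

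## 2 Background

### 2.1 History Processes with Perfect Recall

An agent plays a finite-horizon partially observable history process for $T$ rounds against a *daimon*, who controls everything except the agent's actions. The daimon is *adaptive* if its policy on round $t$ may depend on earlier rounds, and *oblivious* if all its policies are fixed in advance. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on earlier rounds and on the daimon's current policy.

The agent has perfect recall, so its states form a forest. There are $S$ states, each with at most $K$ actions. State $s$ has depth $h(s)\in\{1,\dots,H\}$, and its subtree has $n(s)$ states. The states that can directly follow action $a$ at $s$ form the set $\mathcal C(s,a)$.

Rewards are non-positive, and we call their negatives *costs*. The total cost of round $t$ is $L_t\in[0,1]$. If $a$ is played at $s$ on round $t$, let $L_t(s,a)$ be the cost from then on, and let $\ell_t(s,a)$ be the part paid before the next decision. Otherwise both are zero. With $L_t(s)=\sum_aL_t(s,a)$,

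$$L_t(s,a)=\ell_t(s,a)+\sum_{s'\in\mathcal C(s,a)}L_t(s'),\qquad L_t=\sum_{h(s)=1}L_t(s).\tag{1}$$

The agent's *reach probability* $p_t(s,a)$ is the product of its action probabilities along the path up to and including $(s,a)$. By the usual sequence-form factorization, the daimon's policy determines numbers $d_t(s),\bar\ell_t(s,a)\in[0,1]$ such that

$$\mathbb P_t[(s,a)\text{ is played}]=p_t(s,a)\,d_t(s),\qquad \mathbb E_t[\ell_t(s,a)]=p_t(s,a)\,\bar\ell_t(s,a).$$

For a pure policy $x$, let $\mathcal S(x)$ be the set of states whose paths agree with $x$. The expected cost of $x$ and its expected number of decisions satisfy

$$J_t(x)=\sum_{s\in\mathcal S(x)}\bar\ell_t(s,x(s))\le1,\qquad \sum_{s\in\mathcal S(x)}d_t(s)\le H.\tag{2}$$

### 2.2 Regret and Reach Corrections

The *regret* on an interval $I\subseteq[1,T]$ is $\rho^I(x)=\sum_{t\in I}(L_t-J_t(x))$. *Ordinary regret* is the case $I=[1,T]$.

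Implicit exploration (Kocák et al., 2014; Neu, 2015) adds a constant to the denominator of an importance weight. Kozuno et al. (2021) apply it to $p_t(s,a)$ and obtain $\tilde O(\sqrt T)$ ordinary regret. Hou (2024) places a separate learner at each node of a tree and obtains $O(T^{H/(H+1)})$ ordinary regret in expectation, but each node is told its reach probability. Hou also proves a lower bound of order $T^{1-1/H}$ for a restricted class of "time-homogeneous oracle policies", and observes in simulations that standard bandit algorithms have linear regret.

Less is known without reach probabilities. The regret guarantee for NeuRD (Hennes et al., 2020) uses counterfactual weights. The bound of Fu et al. (2022) for reach-weighted updates has a term that need not vanish. Kash et al. (2024) treat stationary environments. Liu et al. (2025) use step sizes that increase with depth, as we do, to prove convergence of a regularized method in self-play.

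## 3 NeuRD-CIX and Backward Agents

Tabular NeuRD-CIX plays the softmax $\pi_t(\cdot\mid s)$ of a vector of preferences, initially zero. Its denominator is

$$\beta_t(s,a)=\min\{1,\ \pi_t(a\mid s)+\eta\}.$$

After a round in which $A$ was played at $s$, it adds

$$-\alpha_s\frac{L_t(s)}{\beta_t(s,A)}\big(\mathbb 1\{a=A\}-\pi_t(A\mid s)\big)$$

to the preference for each action $a$. The term $\pi_t(A\mid s)$ shifts all preferences equally, so

$$\pi_{t+1}(a\mid s)\ \propto\ \pi_t(a\mid s)\exp\!\Big(-\alpha_s\frac{L_t(s,a)}{\beta_t(s,a)}\Big).\tag{3}$$

Setting $\eta=0$ gives Monte Carlo NeuRD. State-dependent step sizes fit the original definition of the algorithm: use step size one and the approximator $f(s,a;\theta)=\sqrt{\alpha_s}\,\theta_{s,a}$.

Update (3) uses nothing from before the visit to $s$, and nothing from rounds that miss $s$.

**Definition 1.** An agent is *backward* if its action on each visit to a state $s$ is a function of

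- a random seed, drawn once and shared by all states, and
- the ordered list of the continuations from $s$ (actions, observations and costs) on its earlier visits to $s$.

The function may depend on $s$, on the forest and on $T$.

The tabular versions of NeuRD-CIX, REINFORCE, Q-learning, actor-critic and UCT are backward. Their parameters may depend on $T$ and on visit counts within the subtree of $s$, but not on the global round number.

## 4 Depth-Scaled Step Sizes

**Theorem 1.** *Let $\delta\in(0,1)$, $\Lambda=\ln(5SKT^2/\delta)$ and $0<\eta\le1/K$. Run NeuRD-CIX with*

$$\alpha_s=\frac{\eta}{n(s)}\Big(\frac{\eta}{8\Lambda}\Big)^{H-h(s)}.$$

*Against any adaptive daimon, with probability at least $1-\delta$, every interval $I$ and pure policy $x$ satisfy*

$$\rho^I(x)\le5HK\eta\,|I|+2S\Big(\frac{8\Lambda}{\eta}\Big)^H.$$

*In particular, if $\eta=\min\{1/K,\ (S(8\Lambda)^H/(KT))^{1/(H+1)}\}$, then*

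$$\rho^I(x)\le7H\,S^{1/(H+1)}\,(8\Lambda KT)^{H/(H+1)}.$$

**The proof is in Appendix A.** It supplies the missing reach weights inside a potential function. When a state lowers the probability of the comparator's action, the weight on everything below that action rises. On exactly those rounds, CIX underestimates the action's cost. The step sizes make this underestimate cover the rise in potential, round by round.

Theorem 1 also addresses the question of Morrill et al. about the role of $\eta$ in non-stationary environments. Against a comparator that is constant on each of $m$ intervals, the regret is at most $5HK\eta T+2mS(8\Lambda/\eta)^H$. No restarts or weight sharing are needed. For a single decision, Audibert and Bubeck (2010) obtained tracking from a different biased estimate.

## 5 Lower Bounds

Could a different tuning, or a different backward agent, do better?

Both lower bounds use the *chain*, the tree also used by Hou (2024). At each state $h=1,\dots,H$ the agent either stops, reaching leaf $h$, or continues. Continuing at state $H$ reaches leaf $H+1$, the *target*. On each round the daimon gives each leaf a cost in $[0,1]$. Let $x^*$ be the policy that always continues.

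**Theorem 2.** *For every $H$ there is a $c>0$ with the following property. Let NeuRD-CIX use parameters $\alpha_h>0$ and $\eta_h\in[0,1]$ at state $h$ of the chain. These may depend on $T$ but are constant across rounds. Put $\alpha_0=0$, and let $B$ be the supremum of $\mathbb E[\rho^{[1,T]}(x^*)]$ over adaptive daimons. Then*

$$B+1\ \ge\ cT\min\Big\{1,\ \max_{1\le h\le H}\max\Big\{\frac1{\alpha_hT},\ \alpha_h,\ \eta_h,\ \frac{\alpha_{h-1}}{\alpha_h}\Big\}\Big\}.$$

*Hence $B+1\ge cT^{H/(H+1)}$. If $H\ge2$ and the step sizes are equal, then $B+1\ge cT$.*

**The proof is in Appendix B.** The exponent arises because the $H+1$ numbers

$$\frac1{\alpha_1T},\ \frac{\alpha_1}{\alpha_2},\ \dots,\ \frac{\alpha_{H-1}}{\alpha_H},\ \alpha_H$$

have product $1/T$, so one of them is at least $T^{-1/(H+1)}$.

**Theorem 3.** *For every $H$ there is a $c>0$ with the following property. Suppose a backward agent on the chain has $\mathbb E[\rho^{[1,T]}(x)]\le B$ for every $x$ and every oblivious daimon, where $1\le B\le cT$. Then:*

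1. *$B\ge cT^{1-1/H}$.*
2. *For some oblivious daimon and some interval $I$ with $|I|\ge c(T/B)^H$, we have $\mathbb E[\rho^I(x^*)]\ge|I|/4$.*

*Consequently, the worst-case expected regret of every backward agent over intervals is $\Omega(T^{H/(H+1)})$.*

**The proof is in Appendix C.** For $H=1$, the second claim is essentially the tradeoff of Garivier and Moulines (2011), and we use their device of a hidden change. The new point is that the tradeoff compounds with depth. A backward state cannot tell that it has become rarely visited, so it keeps exploring on only about a $B/T$ fraction of its visits. The daimon can put all $H$ states in this condition at once.

## 6 Conclusion

For a fixed problem size, optimally tuned NeuRD-CIX has worst-case regret $T^{H/(H+1)}$, up to a logarithmic factor. For regret on intervals, this rate is optimal among all backward agents. Reaching it requires step sizes that increase with depth, and a shared constant step size gives linear regret.

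Three questions remain. What is the best exponent of *ordinary* regret among backward agents? We have only placed it between $1-1/H$ and $1-1/(H+1)$. Can schedules indexed by the global round number, which our lower bounds exclude, improve NeuRD-CIX? Can the step-size separation be maintained when states share parameters?

## A Proof of Theorem 1

We use a form of the concentration lemma of Neu (2015). The idea of paying for lower-level learners with a negative regret term appears in Agarwal et al. (2017), where those learners receive importance-weighted feedback.

**Lemma 1.** *Let $Y_t\in[0,1]$ be adapted, and let $p_t>0$ and $y_t$ be predictable with $\mathbb E_t[Y_t]\le p_ty_t$. For fixed $\gamma>0$ and a fixed interval $I$, with probability at least $1-e^{-\Lambda}$,*

$$\sum_{t\in I}\frac{Y_t}{p_t+\gamma}\le\sum_{t\in I}y_t+\frac\Lambda\gamma.$$

*Proof.* We have $\frac{\gamma Y_t}{p_t+\gamma}\le\frac{\gamma Y_t}{p_t+\gamma Y_t}\le\ln(1+\gamma Y_t/p_t)$. Hence $\mathbb E_t\exp\big(\frac{\gamma Y_t}{p_t+\gamma}-\gamma y_t\big)\le1$. Multiply over $I$ and apply Markov's inequality. ∎

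*Proof of Theorem 1.* Define smaller denominators

$$b_t(s,a)=\pi_t(a\mid s)+\tfrac\eta2\big(1-\pi_t(a\mid s)\big).$$

Dropping arguments, $\beta-\pi=\min\{1-\pi,\eta\}\ge\eta(1-\pi)$. Therefore

$$b\ge\max\{\pi,\eta/2\},\qquad\beta-b\ge\tfrac\eta2(1-\pi).\tag{4}$$

Let $\tilde p_t(s,a)$ be the product of the $b_t$ along the path up to and including $(s,a)$, and put $\gamma=(\eta/2)^H$. Expanding this product gives

$$\tilde p\ge p+\gamma(1-p)\ge(1-\gamma)(p+\gamma)\ge\frac{p+\gamma}{1+\eta}.$$

**The good event.** Apply Lemma 1 and a union bound. Except with probability $2SKT^2e^{-\Lambda}$, all $(s,a)$ and $I$ satisfy

$$\begin{aligned}
\sum_{t\in I}\frac{\ell_t(s,a)}{\tilde p_t(s,a)}&\le(1+\eta)\Big(\sum_{t\in I}\bar\ell_t(s,a)+\frac\Lambda\gamma\Big),\\
\sum_{t\in I}\frac{L_t(s,a)}{\tilde p_t(s,a)}&\le(1+\eta)\Big(\sum_{t\in I}d_t(s)+\frac\Lambda\gamma\Big).
\end{aligned}\tag{5}$$

Except with probability $SKTe^{1-\Lambda}$, the agent never samples an action whose probability is below $e^{1-\Lambda}$. An action's probability falls only when that action is sampled. It then falls by a factor of at most $e$, because $\alpha_s\le\eta\le\beta$. Since the initial policy is uniform, it follows that

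$$\pi_t(a\mid s)\ge e^{-\Lambda}\quad\text{for all }s,\ a\text{ and }t\le T+1.\tag{6}$$

The two failure probabilities sum to at most $\delta$. The rest of the proof is deterministic given (5) and (6).

**The potential.** Fix $x$. Working upward from the deepest states, define

$$\Psi_t(s)=\frac1{\alpha_s}\ln\frac1{\pi_t(x(s)\mid s)}+\frac{\Sigma_t(s)}{b_t(s,x(s))},\qquad\Sigma_t(s)=\sum_{s'\in\mathcal C(s,x(s))}\Psi_t(s').$$

Both quantities are non-negative. We claim that

$$\Sigma_t(s)\le\frac{\eta}{4\alpha_s},\qquad\Psi_t(s)\le\frac{2\Lambda}{\alpha_s}.\tag{7}$$

The second bound at the children of $s$ gives the first at $s$, by the choice of step sizes and $\sum_{s'}n(s')\le n(s)$. The first bound, together with (4) and (6), gives $\Psi_t(s)\le(\Lambda+\frac12)/\alpha_s$. So (7) holds by induction.

**One round.** Define, again from the bottom up,

$$F_t(s)=2\eta\sum_a\frac{L_t(s,a)}{b_t(s,a)}+\frac{\ell_t(s,x(s))+\sum_{s'\in\mathcal C(s,x(s))}F_t(s')}{b_t(s,x(s))}.$$

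We show by induction that

$$\Psi_{t+1}(s)-\Psi_t(s)\le F_t(s)-L_t(s).\tag{8}$$

If $s$ is not visited, both sides are zero. Otherwise, let $A$ be the sampled action, and put $L=L_t(s)$ and $L^x=L_t(s,x(s))$. Write $\pi,b,\beta$ for the round-$t$ quantities of action $x(s)$, with a prime for round $t+1$. A subscript $A$ marks the corresponding quantities of the sampled action.

Let $z=\alpha_sL/\beta_A\le1$. By (3),

$$\ln\frac\pi{\pi'}=\frac{\alpha_sL^x}{\beta}+\ln\big(1-\pi_A(1-e^{-z})\big)\le\frac{\alpha_sL^x}{\beta}-\pi_A\Big(z-\frac{z^2}2\Big).$$

Using $\beta_A-\eta\le\pi_A\le\beta_A$, $\alpha_s\le\eta$ and $b_A\le\beta_A$, we get

$$\frac1{\alpha_s}\ln\frac\pi{\pi'}\le\frac{L^x}\beta-L+\frac{2\eta L}{b_A}.$$

The induction hypothesis and (1) give

$$\Sigma_{t+1}(s)-\Sigma_t(s)\le\ell_t(s,x(s))+\sum_{s'}F_t(s')-L^x.$$

Combining the last two inequalities,

$$\Psi_{t+1}(s)-\Psi_t(s)\le F_t(s)-L+\underbrace{\Big(\frac1{b'}-\frac1b\Big)\Sigma_{t+1}(s)}_{\text{change in reach weight}}-\underbrace{\Big(\frac1b-\frac1\beta\Big)L^x}_{\text{CIX bias}}.$$

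If $A\ne x(s)$, then $b'\ge b$ and $L^x=0$, so (8) follows. If $A=x(s)$, then

$$0\le b-b'\le\pi-\pi'=\pi'(1-\pi)(e^z-1)\le2z(1-\pi)\,b'.$$

By (7) and then (4),

$$\Big(\frac1{b'}-\frac1b\Big)\Sigma_{t+1}(s)\le\frac{2z(1-\pi)}b\cdot\frac\eta{4\alpha_s}=\frac{\eta(1-\pi)L^x}{2b\beta}\le\Big(\frac1b-\frac1\beta\Big)L^x.$$

This proves (8).

**Summing.** Sum (8) over $t\in I$ and over the states of depth one. By (7), the total potential of these states lies between $0$ and $\frac S4(8\Lambda/\eta)^H$. Unrolling $F_t$ therefore gives

$$\sum_{t\in I}L_t\le\frac S4\Big(\frac{8\Lambda}\eta\Big)^H+\sum_{t\in I}\sum_{s\in\mathcal S(x)}\Big(\frac{\ell_t(s,x(s))}{\tilde p_t(s,x(s))}+2\eta\sum_a\frac{L_t(s,a)}{\tilde p_t(s,a)}\Big).$$

By (2), (5) and $\eta K\le1$, the double sum is at most

$$\sum_{t\in I}J_t(x)+\eta|I|+4HK\eta|I|+6S\Lambda(2/\eta)^H.$$

The last term is at most $\frac32S(8\Lambda/\eta)^H$, which proves the first bound. For the tuned $\eta$, either $S(8\Lambda/\eta)^H=K\eta T$ and the second bound follows, or $\eta=1/K$ and the second bound exceeds $T$. ∎

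## B Proof of Theorem 2

Constants $C$ depend only on $H$ and may change from line to line. A daimon with zero costs shows that $B\ge0$. Put $\varepsilon=(B+1)/T$. We may assume that $\varepsilon$ is below a small constant depending on $H$, since otherwise the claim is immediate. In particular, $T$ is large.

Fix $j\le H$. Let $y_h$ be the probability of continuing at state $h$. Put $u_h=\ln\frac{y_h}{1-y_h}$ and $\beta_h(y)=\min\{1,y+\eta_h\}$.

**Traps.** To set a *trap* of size $L\in(0,1]$, the daimon gives cost $L$ to some leaves and cost zero to the rest, until the agent hits one of the chosen leaves. A *stop trap at $h\le j$* chooses leaf $h$. A *deep trap* chooses all leaves beyond $j$.

Rounds that miss the trap cause no update, so its effect on $u_1,\dots,u_j$ is deterministic:

- At each state $h\le j$ where the agent continues, $u_h$ falls by $\alpha_hL/\beta_h(y_h)$.
- A stop trap at $h$ raises $u_h$ by $\alpha_hL/\beta_h(1-y_h)$.

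The *yield* of a trap is the expected regret against $x^*$ accumulated while it is set. The yield is $L$ for a stop trap and $L-L/(y_1\cdots y_j)$ for a deep trap. A *script* is a finite list of traps applied from the uniform policy, and its yield is the sum of theirs. To move some $y_h$ to a prescribed value, we use unit traps followed by one trap sized to land exactly.

**Lemma 2.** *Let $P=2^{-H-4}$ and $n_0=\lfloor3^{-H}PT/2\rfloor$. Consider a script for the chain with its first few states removed. If it has at most $n_0$ traps, each hit with probability at least $1/16$ per round, then its yield is at most $C\varepsilon T$.*

*Proof.* We may assume that the yield is non-negative. Put the removed states back one at a time. When state $i$ is put back, follow each trap with stop traps at $i$ that restore $y_i=1/2$.

A trap of size $L$ lowers $u_i$ by $\alpha_iL/\beta_i(1/2)\le2\alpha_i$. While $y_i\le1/2$, a stop trap of size $L'$ raises $u_i$ by between $\alpha_iL'$ and $\alpha_iL'/\beta_i(1/2)$. Restoration therefore takes at most two traps, of total size at least $L$. The agent's total cost at least doubles and the expected cost of $x^*$ exactly doubles, so the yield at least doubles.

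The resulting script on the full chain has at most $3^Hn_0$ traps, each hit with probability at least $P$. Its duration $\tau$ is a sum of independent geometric variables, with mean at most $T/2$ and variance at most $T/(2P)$. Let the daimon run this script and then set all costs to zero. Cutting off at round $T$ loses expected regret at most

$$\mathbb E(\tau-T)_+\le\frac{\operatorname{Var}\tau}{2T}\le\frac1{4P}.$$

So the yield is at most $B+1/(4P)\le C\varepsilon T$. ∎

We apply Lemma 2 to three scripts.

**Small step sizes.** Start the chain at $j$ and set $n=\min\{n_0,\lfloor1/(4\alpha_j)\rfloor\}$ unit stop traps. Inductively $u_j\le1$, so the stopping probability stays above $1/4$. The yield is $n$, so $n\le C\varepsilon T<n_0$. Since $\varepsilon T\ge1$,

$$1/\alpha_j\le C\varepsilon T.\tag{9}$$

**Large step sizes or large bias.** Start the chain at $j$ and raise $y_j$ to $2/3$. This has non-negative yield and, by (9), takes at most $n_0/2$ traps. Then repeatedly set a unit deep trap and restore $y_j=2/3$. Each repetition takes at most three traps.

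The deep trap yields $-1/2$ and lowers $u_j$ by at least $\alpha_j$. It leaves a stopping probability $q\ge\frac13+\frac29\min\{\alpha_j,1\}$. The first restoring trap has size

$$\min\Big\{1,\frac{\beta_j(q)}{\beta_j(2/3)}\Big\}\ge\min\Big\{1,\frac{q+\eta_j}{2/3+\eta_j}\Big\}\ge\frac12+\frac{\min\{\alpha_j,1\}+\eta_j}{10}.$$

We can afford $\lfloor n_0/6\rfloor$ repetitions. As $\varepsilon$ is small, Lemma 2 gives

$$\alpha_j+\eta_j\le C\varepsilon.\tag{10}$$

Inequalities (9) and (10) hold for every $j$.

**The loop.** Let $j\ge2$ and start the chain at $j-1$. Write $p=y_{j-1}$ and $y=y_j$. Use the following script.

1. Raise $y$ from $1/2$ to $2/3$ with stop traps at $j$, restoring $p=1/2$ after each.
2. Raise $p$ to $2/3$ with stop traps at $j-1$.
3. Lower $y$ to $1/2$ with deep traps, restoring $p=2/3$ after each.
4. While $p>1/2$, set a unit deep trap and restore $y=1/2$. Finally restore $p=1/2$.

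By (10), $p$ and $y$ stay in $[1/4,3/4]$. A unit trap then moves $u_h$ by between $\alpha_h$ and $4\alpha_h$ at each affected state $h\in\{j-1,j\}$. So the script has at most $n=\lceil C(1/\alpha_{j-1}+1/\alpha_j)\rceil$ traps, and $n\le n_0$ by (9). It ends where it began, so it can be repeated $\lfloor n_0/n\rfloor$ times. By Lemma 2, the yield of one lap is at most $C\varepsilon n$.

We now bound that yield from below. For a trap of size $L$, let $\chi$ indicate that it lies beyond state $j-1$, and let $\chi'$ indicate that it is deep. Since $d\ln y_h/du_h=1-y_h$, Taylor's theorem and (10) give

$$\frac{\Delta\ln p}{\alpha_{j-1}}=L\Big(1-\frac\chi p\Big)+O(\varepsilon),\qquad\frac{\Delta\ln y}{\alpha_j}=L\Big(\chi-\frac{\chi'}y\Big)+O(\varepsilon).$$

The yield of the trap is therefore

$$L\Big(1-\frac{\chi'}{py}\Big)=\frac{\Delta\ln p}{\alpha_{j-1}}+\frac{\Delta\ln y}{p\,\alpha_j}+O(\varepsilon).$$

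The first term on the right sums to zero over a lap. The second sums to $2\ln(4/3)/\alpha_j$ in step 1, to zero in step 2, and to $-\frac32\ln(4/3)/\alpha_j$ in step 3. In each pass of step 4, the changes in $\ln y$ are $O(\alpha_j)$ and sum to zero, while $p$ varies by $O(\alpha_{j-1})$. Each pass thus contributes $O(\varepsilon)$.

The yield of a lap is therefore at least $\ln(4/3)/(2\alpha_j)-C\varepsilon n$. Comparing the two bounds gives $1/\alpha_j\le C\varepsilon(1/\alpha_{j-1}+1/\alpha_j)$. For small $\varepsilon$ this implies

$$\alpha_{j-1}/\alpha_j\le C\varepsilon.\tag{11}$$

Inequalities (9), (10) and (11) prove the theorem. ∎

## C Proof of Theorem 3

Put

$$\kappa=\frac1{8H},\qquad N=\lfloor\kappa T\rfloor,\qquad g=\frac1{4(H+1)},\qquad v_h=\frac12+gh,$$

$$B_j=(1+\kappa^{-2})^{H-j}B,\qquad\xi_j=\frac{B_j}{\kappa^2N},\qquad r=\Big\lceil\frac{B_1}{\kappa g}\Big\rceil,\qquad\zeta=\frac r{\kappa N}.$$

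Because $1\le B\le cT$, taking $c\le1/5$ small enough ensures $N\ge1$, $\xi_j\le1/4$ and $\zeta\le CB/T\le1/2$, where $C$ depends only on $H$. In particular, $r\le N$.

**The costs.** The daimon goes through phases $H,H-1,\dots,1$. In phase $j$, each leaf $h\ge j$ costs $v_h$ and each leaf $h<j$ costs $v_j+\xi_j$. Leaf $j$ is therefore the cheapest. Phase $j\ge2$ lasts $U_j$ rounds, where the $U_j$ are independent and uniform on $\{1,\dots,N\}$.

Let *run $j$* be the play that results when phase $j$ instead continues until round $T$. In that run, phase $j$ lasts at least $7T/8$ rounds. All runs use the same seed, so run $j$ is determined by the seed and $U_H,\dots,U_{j+1}$.

**Each state explores rarely.** In run $j$, the total cost of leaf $j$ exceeds the sum of the per-round minimum costs by at most

$$\sum_{i>j}\xi_iN=B_j-B.$$

The agent's own excess over those minima is non-negative, and by the regret assumption its mean is at most $B_j$. Let $G_j$ be the event that this excess is at most $B_j/\kappa$. Markov's inequality gives $\mathbb P[G_j]\ge1-\kappa$.

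On $G_j$, during phase $j$ of run $j$:

- at most $B_j/(\kappa\xi_j)=\kappa N$ rounds fail to reach state $j$, so state $j$ is visited at least $2N$ times;
- at most $r$ rounds continue at state $j$.

**The exploration rates multiply.** Let $Y^j$ list the leaves reached on successive visits to state $j$ during phase $j$ of run $j$. Let $Z_j$ count the targets in this list. On $G_H$ we have $Z_H\le r$.

Fix $j\ge2$. Let $V(u)$ count the visits to state $j$ in the first $u$ rounds of phase $j$ of run $j$. Let $W(u)$ count the targets in positions $V(u)+1,\dots,V(u)+r$ of $Y^j$.

Runs $j$ and $j-1$ agree through the first $U_j$ rounds of phase $j$. Afterwards, the leaves $h\ge j$ still have the same costs in both runs. Since the agent is backward, its behavior at states $j,\dots,H$ depends only on the seed and on the earlier continuations from state $j$. By induction on visits, the visits to state $j$ during phase $j-1$ of run $j-1$ reproduce the entries of $Y^j$ from position $V(U_j)+1$ onward. On $G_{j-1}\cap G_j$ there are at most $r$ such visits, and the required entries exist because $V(U_j)+r\le2N$. Hence, on this event,

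$$Z_{j-1}\le W(U_j).$$

Now condition on run $j$, which is independent of $U_j$, and suppose that $G_j$ holds. For all but $\kappa N$ values of $u\le N$, round $u$ of the phase visits state $j$. These values of $u$ have distinct $V(u)$, so their counts $W(u)$ sum to at most $rZ_j$. At most $\kappa N$ of them can have $W(u)>\zeta Z_j$. Thus $W(U_j)\le\zeta Z_j$ with conditional probability at least $1-2\kappa$.

By a union bound, with probability at least $1-3H\kappa=5/8$, the number of target hits in phase 1 of run 1 satisfies

$$Z_1\le r\zeta^{H-1}=\kappa N\zeta^H.\tag{12}$$

**Ordinary regret.** Suppose that $\zeta^{-H}\ge T$. Then (12) forces $Z_1=0$. Lower the target's cost to zero throughout phase 1. On the event (12), the agent never observes this change, and it pays at least $1/2$ on every round of that phase. On earlier rounds its regret against $x^*$ is at least $-1/4$ per round. Its expected regret is therefore at least

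$$\frac58\cdot\frac12\cdot\frac{7T}8-\frac14\cdot\frac T8>\frac T5\ge B.$$

Some fixed choice of the $U_j$ gives at least this much, which is a contradiction. So $\zeta^{-H}<T$. Together with $\zeta\le CB/T$, this proves the first claim.

**Regret on an interval.** Let $m=\lfloor\zeta^{-H}/2\rfloor$, so that $1\le m\le T/2$. Phase 1 contains at least $N/m$ disjoint intervals of length $m$. Choose one of them, $I$, uniformly at random, and lower the target's cost to zero on $I$ only.

On the event (12), $I$ contains a target hit of run 1 with probability at most $\kappa m\zeta^H\le1/16$. So with probability at least $1/2$, the agent never observes the change and pays at least $m/2$ during $I$. Hence $\mathbb E[\rho^I(x^*)]\ge m/4$.

The same bound holds for some fixed choice of the $U_j$ and $I$, which defines an oblivious daimon. Since $m\ge\zeta^{-H}/4\ge(T/(CB))^H/4$, the second claim follows. The final assertion holds because $\max\{B,(T/B)^H\}\ge T^{H/(H+1)}$. ∎
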